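# Notes on the conductance of the speedy ball walk

Claude

*Autonomous unpublished manuscript*

Take a nonempty set $\mathcal C\subset\mathbb R^d$ and radii $\sigma,r>0$, and write $\mathcal C_\sigma=\mathcal C+B(0,\sigma)$.¹ Let $\nu$ denote Lebesgue measure. The fraction of the ball $B(x,r)$ occupied by a Borel set $\mathcal S\subset\mathcal C_\sigma$ is

$$p(x;\mathcal S):=\frac{\nu(\mathcal S\cap B(x,r))}{\nu(B(x,r))},$$

and $\ell_{\nu,r}(x):=p(x;\mathcal C_\sigma)\le 1$ is the *local conductance*. From $x\in\mathcal C_\sigma$, the *speedy $r$-ball walk* jumps to a uniform point of $\mathcal C_\sigma\cap B(x,r)$. Its kernel and stationary distribution are

$$\widetilde P_{\nu,r}(x;\mathcal S):=\frac{p(x;\mathcal S)}{\ell_{\nu,r}(x)},\qquad \pi_{\nu,r}(\mathcal S):=\frac1Z\int_{\mathcal S}\ell_{\nu,r}(x)\,dx,\qquad Z:=\int_{\mathcal C_\sigma}\ell_{\nu,r}(x)\,dx .$$

The *ergodic flow* is $\widetilde Q_{\nu,r}(\mathcal S_1,\mathcal S_2):=\int_{\mathcal S_1}\widetilde P_{\nu,r}(x;\mathcal S_2)\,d\pi_{\nu,r}(x)$. By Fubini's theorem it is symmetric:²

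$$Z\,\widetilde Q_{\nu,r}(\mathcal S_1,\mathcal S_2)=\int_{\mathcal S_1}p(x;\mathcal S_2)\,dx=\int_{\mathcal S_2}p(y;\mathcal S_1)\,dy. \tag{1}$$

The quantity to be bounded is the *conductance profile*

$$\widetilde\Phi_{\nu,r}(t):=\inf_{0<\pi_{\nu,r}(\mathcal S)\le t}\frac{\widetilde Q_{\nu,r}(\mathcal S,\mathcal C_\sigma\setminus\mathcal S)}{\pi_{\nu,r}(\mathcal S)}\qquad(0<t\le1/2).$$

¹ Balls are open. The proofs read the same with closed balls.

² Taking $\mathcal S_1=\mathcal C_\sigma$ in (1) confirms that $\pi_{\nu,r}$ is stationary.

## 1 Conductance of the speedy walk

We give a short, self-contained proof of Theorem 1 of Green [5], with the constant $2^{12}$ improved to $2^{10}$. The hypothesis goes back to [1, 2].

**Assumption 1** (Embedding). *We have $\mathcal C_\sigma=g(K)$, where $K\subset\mathbb R^d$ is convex and $g:K\to\mathcal C_\sigma$ is $L$-Lipschitz and measure-preserving. The last condition means that $\nu(g^{-1}(\mathcal S))=\nu(\mathcal S)$ for every Borel set $\mathcal S\subset\mathcal C_\sigma$.*

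In [5], preservation of measure is written as $\det(D_xg)=1$. For an injective $g$, this gives the identity above by change of variables, and that identity is the form in which [5] uses the hypothesis.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $D_K$ be the diameter of $K$. If $0<r\le 2\sigma/\sqrt d$, then for every $0<t\le1/2$,*

$$\widetilde\Phi_{\nu,r}(t)\ge\frac{r}{2^{10}D_KL\sqrt d}.$$

The proof in [5] follows the scheme of [8, 10], surveyed in [11]. It transfers the isoperimetric inequality for three-part partitions of a convex set to $\mathcal C_\sigma$, as in [1]. It then estimates the local conductance and the total variation distance between one-step distributions, both through the incomplete beta function and a bound on gamma functions. Its local conductance estimate is stated only for $r<\sigma/(2\sqrt d)$, a quarter of the range of the theorem. The recent method of [3] avoids isoperimetry for related chains, but it takes a Poincaré inequality as input and bounds the spectral gap.

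The proof here uses no isoperimetric or Poincaré inequality, no total variation bound and no special functions. One local estimate covers the whole range of $r$ in every dimension. We prove it by placing a quarter of an ellipsoid inside three balls at once.

**Lemma 1** (Overlap). *Let $0<r\le2\sigma/\sqrt d$. If $x\in\mathcal C_\sigma$ and $|x-y|\le r/(4\sqrt d)$, then*

$$\nu\big(\mathcal C_\sigma\cap B(x,r)\cap B(y,r)\big)\ge\frac1{36}\,\nu(B(x,r)).$$

The only other tool is classical.

**Lemma 2** (Brunn–Minkowski). *Let $0<\varepsilon<1$, and let $X,Y,M\subset\mathbb R^d$ be bounded measurable sets with $(1-\varepsilon)X+\varepsilon Y\subset M$. Then*

$$\nu(M)\ge\nu(X)^{1-\varepsilon}\nu(Y)^{\varepsilon}.$$

Three ideas below are borrowed. Combining an overlap estimate with the set of points that rarely cross a cut is standard [8, 10, 11]. Pulling sets back through $g$ comes from [1, 2]. Showing that a set expands by applying Brunn–Minkowski to its convex combination with a bounded set is Bobkov's approach to isoperimetry [4]. What we add is the construction behind Lemma 1, and the observation that one application of Lemma 2, at the scale of Lemma 1, bounds the flow with no case analysis. Both lemmas are proved in Section 2.

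*Proof of Theorem 1.* We may assume $D_K<\infty$. Put

$$\varepsilon:=\frac{r}{4D_KL\sqrt d}.$$

Since $r\le2\sigma\le\operatorname{diam}(\mathcal C_\sigma)\le LD_K$, we have $\varepsilon\le1/4$.

Split $\mathcal C_\sigma$ into Borel sets $\mathcal S_1,\mathcal S_2$ of positive measure, labelled so that $\nu(\mathcal S_1)\le\nu(\mathcal S_2)$. Let $F$ be the common value in (1). Because $\ell_{\nu,r}\le1$,

$$\frac{\widetilde Q_{\nu,r}(\mathcal S_1,\mathcal S_2)}{\min\{\pi_{\nu,r}(\mathcal S_1),\pi_{\nu,r}(\mathcal S_2)\}}\ge\frac{\widetilde Q_{\nu,r}(\mathcal S_1,\mathcal S_2)}{\pi_{\nu,r}(\mathcal S_1)}\ge\frac F{\nu(\mathcal S_1)}. \tag{2}$$

As the flow is symmetric, it suffices to bound the last ratio from below.

Define an inner and an outer approximation of $\mathcal S_1$ by

$$A:=\Big\{x\in\mathcal S_1:p(x;\mathcal S_2)<\tfrac1{72}\Big\},\qquad N:=\mathcal S_1\cup\Big\{y\in\mathcal S_2:p(y;\mathcal S_1)\ge\tfrac1{72}\Big\}.$$

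Markov's inequality, applied to the two integrals in (1), gives

$$\nu(A)\ge\nu(\mathcal S_1)-72F,\qquad \nu(N)\le\nu(\mathcal S_1)+72F. \tag{3}$$

Every $y\in\mathcal C_\sigma$ within distance $r/(4\sqrt d)=\varepsilon LD_K$ of a point $x\in A$ belongs to $N$. Indeed, dividing the set in Lemma 1 between $\mathcal S_1$ and $\mathcal S_2$ shows that $p(y;\mathcal S_1)+p(x;\mathcal S_2)\ge1/36$, so $p(y;\mathcal S_1)\ge 1/72$.

For $a,k\in K$, the point $(1-\varepsilon)a+\varepsilon k$ lies in $K$, within distance $\varepsilon D_K$ of $a$. Since $g$ is $L$-Lipschitz, it follows that

$$(1-\varepsilon)\,g^{-1}(A)+\varepsilon K\subset g^{-1}(N).$$

Now $g$ preserves measure and $\nu(\mathcal C_\sigma)\ge2\nu(A)$, so Lemma 2 yields

$$\nu(N)\ge\nu(A)^{1-\varepsilon}\nu(\mathcal C_\sigma)^\varepsilon\ge2^\varepsilon\nu(A). \tag{4}$$

Substituting (3) into (4) and solving for $F$, we obtain

$$\frac F{\nu(\mathcal S_1)}\ge\frac1{72}\cdot\frac{2^\varepsilon-1}{2^\varepsilon+1}. \tag{5}$$

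Finally, $2^\varepsilon-1\ge\varepsilon\log2\ge2\varepsilon/3$ and $2^\varepsilon+1\le9/4$. The right side of (5) is therefore at least $\varepsilon/243=r/(972D_KL\sqrt d)$, and $972<2^{10}$. $\square$

## 2 Supporting proofs

### 2.1 Proof of Lemma 1

The statement is invariant under similarities, so we may take $x=0$ and $r^2=d+3$. The hypotheses then give

$$2\sigma\ge\sqrt{d(d+3)}\ge d+1,\qquad |y|\le\frac14\sqrt{\frac{d+3}{d}}\le\frac12 .$$

In particular, $\sigma\ge1$. The origin lies in some ball $B(c,\sigma)\subset\mathcal C_\sigma$, and after a rotation $c=\theta\sigma e_1$ with $0\le\theta\le1$.

Write points as $z=(z_1,z')\in\mathbb R\times\mathbb R^{d-1}$, and set

$$W:=\big\{z:\ |z|^2<d,\ \ z_1\ge0,\ \ \langle z',y'\rangle\ge0\big\},\qquad T(z):=\Big(\theta+\frac{z_1}2,\ z'\Big).$$

We claim that $T(W)\subset B(c,\sigma)\cap B(0,r)\cap B(y,r)$. Let $z\in W$. Since $z_1$ and $\theta(\sigma-1)$ are both nonnegative,

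$$|T(z)-c|^2=\Big(\frac{z_1}2-\theta(\sigma-1)\Big)^2+|z'|^2<d+(\sigma-1)^2\le\sigma^2 .$$

Next let $w\in\{0,y\}$, so that $\langle z',w'\rangle\ge0$ and $|\theta e_1-w|\le3/2$. Cauchy–Schwarz gives $(a/2+b)^2\le a^2+\frac43b^2$ for real $a,b$. Hence

$$\begin{aligned}|T(z)-w|^2&\le\Big(\frac{z_1}2+\theta-w_1\Big)^2+|z'|^2+|w'|^2\\&\le|z|^2+\frac43\,|\theta e_1-w|^2<d+3=r^2,\end{aligned}$$

which proves the claim.

The four images of $W$ under $(z_1,z')\mapsto(\pm z_1,\pm z')$ cover $B(0,\sqrt d)$, and $T$ halves volumes. Therefore

$$\frac{\nu(T(W))}{\nu(B(0,r))}\ge\frac18\Big(1+\frac3d\Big)^{-d/2}\ge\frac{e^{-3/2}}8>\frac1{36}.\qquad\square$$

### 2.2 Proof of Lemma 2

We recall the textbook argument of Hadwiger and Ohmann [6], so that no step rests on a citation. We may assume that $X$ and $Y$ have positive measure.

Suppose first that each of $X,Y$ is a finite union of axis-parallel boxes with disjoint interiors, and induct on the total number of boxes. If each is a single box, apply $(1-\varepsilon)a+\varepsilon b\ge a^{1-\varepsilon}b^\varepsilon$ to the side lengths.

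Otherwise, by symmetry, we may assume that $X$ has two boxes separated by a hyperplane $\{z_j=\alpha\}$. It cuts $X$ into parts $X_-,X_+$ holding fractions $\lambda,1-\lambda$ of the volume. Choose $\{z_j=\beta\}$ to cut $Y$ into parts $Y_-,Y_+$ in the same proportions. Each pair $(X_\pm,Y_\pm)$ has fewer boxes than $(X,Y)$. The two sets $(1-\varepsilon)X_\pm+\varepsilon Y_\pm$ lie in $M$, on opposite sides of $\{z_j=(1-\varepsilon)\alpha+\varepsilon\beta\}$. By induction,

$$\nu(M)\ge\lambda\,\nu(X)^{1-\varepsilon}\nu(Y)^\varepsilon+(1-\lambda)\,\nu(X)^{1-\varepsilon}\nu(Y)^\varepsilon=\nu(X)^{1-\varepsilon}\nu(Y)^\varepsilon .$$

For compact $X,Y$, apply this to the unions $X_n,Y_n$ of the closed dyadic cubes of side $2^{-n}$ that meet them. The sets $(1-\varepsilon)X_n+\varepsilon Y_n$ decrease to $(1-\varepsilon)X+\varepsilon Y$, so the inequality passes to the limit. Inner regularity of $\nu$ gives the general case. $\square$

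## 3 An additional bound for small sets

The same proof shows that the bound improves for small $t$. For convex bodies, a logarithmic gain of this kind appears in [7, 9].

**Corollary 1.** *Under Assumption 1, if $0<r\le2\sigma/\sqrt d$ and $0<t\le1/72$, then*

$$\widetilde\Phi_{\nu,r}(t)\ge\frac1{72}\tanh\left(\frac{r}{8D_KL\sqrt d}\,\log\frac1{36t}\right).$$

*Proof.* Lemma 1 with $y=x$ gives $\ell_{\nu,r}\ge1/36$ on $\mathcal C_\sigma$. Thus $0<\pi_{\nu,r}(\mathcal S_1)\le t$ implies $\nu(\mathcal C_\sigma)\ge\rho\,\nu(\mathcal S_1)$, where $\rho:=1/(36t)\ge2$. We may therefore replace $2^\varepsilon$ by $\rho^\varepsilon$ in (4) and (5). Conclude by (2) and the identity $(\rho^\varepsilon-1)/(\rho^\varepsilon+1)=\tanh(\frac\varepsilon2\log\rho)$. $\square$

## 4 Notation

- $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $e_1=(1,0,\dots,0)$.
- $z'=(z_2,\dots,z_d)$. When $d=1$, all terms involving primed vectors are zero.
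- $aX+bY=\{ax+by:x\in X,\ y\in Y\}$.
- $g^{-1}(\mathcal S)=\{k\in K:g(k)\in\mathcal S\}$.

## References

[1] Yasin Abbasi-Yadkori. Fast mixing random walks and regularity of incompressible vector fields. arXiv:1611.09252, 2016.

[2] Yasin Abbasi-Yadkori, Peter Bartlett, Victor Gabillon, and Alan Malek. Hit-and-Run for sampling and planning in non-convex spaces. In *AISTATS*, pages 888–895, 2017.

[3] Christophe Andrieu and Sam Power. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881, 2026.

[4] Sergey G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27(4):1903–1921, 1999.

[5] Alden Green. Notes for the week of 3/20/19 - 3/27/19. Manuscript, May 9, 2019.

[6] H. Hadwiger and D. Ohmann. Brunn-Minkowskischer Satz und Isoperimetrie. *Mathematische Zeitschrift*, 66:1–8, 1956.

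[7] Ravi Kannan, László Lovász, and Ravi Montenegro. Blocking conductance and mixing in random walks. *Combinatorics, Probability and Computing*, 15(4):541–570, 2006.

[8] Ravi Kannan, László Lovász, and Miklós Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11:1–50, 1997.

[9] László Lovász and Ravi Kannan. Faster mixing via average conductance. In *STOC*, pages 282–287, 1999.

[10] László Lovász and Miklós Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms*, 4(4):359–412, 1993.

[11] Santosh Vempala. Geometric random walks: a survey. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.
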